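\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Complexity of Strongly Convex Minimization on the Simplex]{Leave-One-Out Mirror Descent and the Complexity of Strongly Convex Minimization on the Simplex with Exact and Inexact Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to powers of $\ln\ln n$, the deterministic large-scale oracle complexity of minimizing a function on the simplex in $\mathbb{R}^n$ that is $M$-Lipschitz and $\mu$-strongly convex in the $\ell_1$-norm. With exact subgradients it is $\frac{M^2}{\mu\varepsilon}\ln^{3/4}n$. Thus the classical estimate $\frac{M^2}{\mu\varepsilon}\ln n$ for restarted mirror descent is not optimal, and the estimate $\frac{M^2}{\mu\varepsilon}$ for relatively strongly convex functions is not attainable. Subgradient errors of size $A\lesssim\sqrt{\mu\varepsilon}$, absolute or relative, change the factor $\ln^{3/4}n$ to $\ln^{3/4}n+\frac{A}{\sqrt{\mu\varepsilon}}\ln n$, again with matching bounds. The upper bounds are attained by an explicit method that replaces stored linearizations by new ones taken at leave-one-out points.
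\end{abstract}

\maketitle

\section{Introduction}

The subgradient method goes back to the work of Shor \cite{Shor}. If the objective function is $M$-Lipschitz and $\mu$-strongly convex in the Euclidean norm, the method reaches accuracy $\varepsilon$ in $\mathcal{O}(M^2/(\mu\varepsilon))$ iterations \cite{LSB}, and this is optimal in high dimension \cite{JN,NY}.

Mirror descent \cite{BT,NY} carries the method over to other norms. Its basic example is the simplex in $\mathbb{R}^n$ with the $\ell_1$-norm and the entropy as prox-function. Two notions of strong convexity are used in this setting. For functions that are strongly convex \emph{relative to a known prox-function}, the estimate $\mathcal{O}(M^2/(\mu\varepsilon))$ remains valid \cite{Lu}. Alkousa and Stonyakin \cite{AS} recently gave a Lipschitz-free form of it. For functions that are strongly convex \emph{with respect to the norm}, one uses restarts. By a theorem of Juditsky and Nesterov \cite{JN}, these give $\mathcal{O}(M^2\ln n/(\mu\varepsilon))$.

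This raises the question whether relative strong convexity is a real advantage or only a convenient assumption. The usual lower bounds, such as those in \cite{DG,JN}, cannot answer it. They add a fixed strongly convex regularizer to a hard convex function, and the sum is then strongly convex relative to that regularizer. The recent works \cite{BGMM,Loginov} treat a different situation, in which the regularity of the objective and the feasible set are measured in different norms.

A second question concerns inexact subgradients, with absolute or relative errors \cite{Polyak}. Under relative strong convexity, the estimates of \cite{AS} show that errors below a constant multiple of $\sqrt{\mu\varepsilon}$ cost only a constant factor in the number of iterations. Trade-offs between speed and tolerance to errors are known in smooth optimization \cite{DGN}. We will see that one also appears in the non-smooth problem considered here.

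In this paper, we answer both questions for the simplex. Let $A$ be the size of the subgradient errors. Up to powers of $\ln\ln n$, the number of oracle calls that is necessary and sufficient for deterministic methods is
\begin{equation}\label{eq:law}
\frac{M^2}{\mu\varepsilon}\left(\ln^{3/4}n+\frac{A}{\sqrt{\mu\varepsilon}}\,\ln n\right).
\end{equation}
The upper bound holds for $\varepsilon\le\mu$ and $A\le\sqrt{\mu\varepsilon}/300$. The lower bound needs two more conditions. One is that $n$ be large, with $M^2/(\mu\varepsilon)\le n^{1/5}$. The other is $M\gtrsim\mu\ln n$, which up to a constant is necessary for the class to be non-empty.

Several ingredients come from earlier work. The method uses multiplicative weights on the vectors $\pm e_i$ \cite{KW}, the linear factors of the Prod algorithm \cite{CMS}, a table of lower models as in \cite{Mairal}, and a potential of the kind used in parameter-free online learning \cite{MO}. Removing a factor before recomputing it is familiar from expectation propagation \cite{Minka}. The new observation is that such a replacement decreases the potential by a Bregman divergence of the objective itself, with no second-order loss. The lower bound uses a resisting oracle \cite{NY} and the vertex argument of Beck and Fiala \cite{BF}. Its new element is a regularizer that is almost flat along a hidden path and whose subgradients do not reveal the rest of that path.

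Section~\ref{sec:fund} fixes the model. Section~\ref{sec:method} presents the method, and Section~\ref{sec:lower} proves the lower bound for exact information. Section~\ref{sec:inexact} establishes both sides of \eqref{eq:law} for absolute and relative inexactness.

\section{Fundamentals}\label{sec:fund}

Throughout the paper, $n\ge256$,
$$
S=\ln(2n),\qquad Q=\Big\{x\in\mathbb{R}^n:\ x\ge0,\ \sum_{i}x^{(i)}=1\Big\},
$$
and $c,C$ denote positive absolute constants. Products and quotients of vectors, and the positive and negative parts $x_+,x_-\ge 0$, are taken coordinatewise. For a differentiable function $\psi$ we write $V_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

We consider the problem
\begin{equation}\label{eq:problem}
f_*=\min_{x\in Q}f(x),
\end{equation}
where for every $x\in Q$ there is a vector $\nabla f(x)$ such that
\begin{equation}\label{eq:class}
\|\nabla f(x)\|_\infty\le M,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_1^2\quad\forall y\in Q.
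\end{equation}
The minimizer $x_*$ then satisfies $f(x)-f_*\ge\frac\mu2\|x-x_*\|_1^2$ on $Q$.

At a point $x\in Q$, the oracle returns $f(x)$ and a vector $\widetilde\nabla f(x)$. For some $\nabla f(x)$ as in \eqref{eq:class}, this vector satisfies
\begin{equation}\label{eq:oracle}
\|\widetilde\nabla f(x)-\nabla f(x)\|_\infty\le
\begin{cases}
\Delta&\text{(absolute inexactness)},\\
\alpha\|\nabla f(x)\|_\infty&\text{(relative inexactness)}.
\end{cases}
\end{equation}
We put $A=\Delta$ in the first case and $A=\alpha M$ in the second. The \emph{complexity} $\mathcal{N}(\varepsilon,A)$ is the least number of calls with which a deterministic method can guarantee a point $\widehat x\in Q$ with $f(\widehat x)-f_*\le\varepsilon$. The guarantee must hold for all such $f$ and all admissible answers. The method knows $n,M,\mu,\varepsilon,A$ and is otherwise unrestricted.

\begin{lemma}[\cite{BCL}]\label{lem:bcl}
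Let $1<q\le2$, let $\|\cdot\|$ be the norm of a finite-dimensional subspace of $L_q$, and let $\psi=\|\cdot\|^2$. Then $V_\psi(x,y)\ge(q-1)\|x-y\|^2$.
\end{lemma}

The lemma applies to $\ell_q$. It also applies to the mixed norm $\|(E_s)_s\|_{q,2}=(\sum_s\|E_s\|_2^q)^{1/q}$, since $\ell_2$ embeds isometrically in $L_q$. In particular, the function $\Psi(x)=S\|x\|_{1+1/S}^2$ on $\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:Psi}
V_\Psi(x,y)\ge\tfrac18\|x-y\|_1^2,\qquad\|\nabla\Psi(x)\|_\infty\le2S\|x\|_1.
\end{equation}
The coordinates of $\nabla\Psi(x)$ have the same signs as those of $x$.

\begin{lemma}\label{lem:nonempty}
If some function satisfies \eqref{eq:class}, then $\mu S\le4M$. In particular, $\mu\le M$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\log_2n\rfloor\ge S$. The uniform vector on $2^j$ coordinates is the midpoint of the uniform vectors on two halves of its support, and is at distance $1$ from each. By \eqref{eq:class}, $f$ is larger by at least $\mu/2$ at one of them. Halving $k$ times, we get $k\mu/2\le\max_Qf-\min_Qf\le2M$.
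\end{proof}

\section{Leave-one-out mirror descent method for strongly convex functions}\label{sec:method}

For problem \eqref{eq:problem}, the restart scheme of \cite{JN} gives $\mathcal{N}(\varepsilon,0)\le CM^2S/(\mu\varepsilon)$. We keep the restarts and change the method that is restarted.

The new method solves a normalized problem. Let $F$ be defined on the ball $\|x\|_1\le3$, with $F(0)=0$. Assume that it attains its minimum $F_*$ at a point $x_*$ with $\|x_*\|_1\le1$. A call at $p$ returns an affine function $\ell_p(x)=F(p)+\langle g(p),x-p\rangle$ such that
\begin{equation}\label{eq:H}
\|g(p)\|_\infty\le L,\qquad F(x)\ge\ell_p(x)+\|x-p\|_1^2-\omega^2\quad\text{for all }\|x\|_1\le3.
\end{equation}
Here $L\ge S$ and $0\le\omega\le1/8$. The slack $\omega$ is needed only in Section~\ref{sec:inexact}. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=4+\ln S,\qquad a=\max\big\{(\tau/S)^{1/4},\,8\omega\big\},\\
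K=\lceil128\tau a^2L^2\rceil,\qquad\eta=\frac{\tau}{aK},\qquad\gamma=\frac{8\tau a}{K}.
\end{gathered}
\end{equation}

The method stores positive weights $W(v)$ on the $2n$ vertices $v=\pm e_i$. Their sum and barycenter are
$$
\Phi(W)=\sum_vW(v),\qquad x(W)=\frac1{\Phi(W)}\sum_vW(v)\,v.
$$
It also stores a table of points $p_1,\dots,p_K$ with their linearizations. The operation $\textsc{Refresh}(k)$ consists of three assignments:
$$
W(v)\leftarrow\frac{W(v)}{1-\eta\ell_{p_k}(v)},\qquad p_k\leftarrow x(W),\qquad W(v)\leftarrow W(v)\big(1-\eta\ell_{p_k}(v)\big).
$$
It makes one call, at the point the method would occupy without its $k$-th linearization. Finally, for a probability vector $\nu\in\mathbb{R}^n$, let
$$
P_t(\theta)=2\ln\Big(1+2e^{-\tau+(K-t)\gamma^2L^2}\sum_i\nu^{(i)}\cosh\theta^{(i)}\Big),\qquad t=0,\dots,K.
$$

\begin{algorithm}[!ht]
\caption{Leave-one-out mirror descent method.}\label{alg}
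\begin{algorithmic}[1]
\REQUIRE parameters \eqref{eq:par}, number of calls $N$.
\STATE $W\equiv1$. For $k=1,\dots,K$: $p_k=x(W)$, $W(v)\leftarrow W(v)(1-\eta\ell_{p_k}(v))$.\label{l:init}
\LOOP
\STATE While some $k$ has $\|p_k-x(W)\|_1>a$, do $\textsc{Refresh}(k)$.\label{l:while}
\STATE $z=x(W)$, $\nu^{(i)}=(W(e_i)+W(-e_i))/\Phi(W)$, $\theta_0=0$.\label{l:center}
\STATE For $t=0,\dots,K-1$: $y_t=z+\nabla P_t(\theta_t)$, $\theta_{t+1}=\theta_t-\gamma g(y_t)$.
\STATE Let $\theta''$ be the projection of $\theta_K$ onto $[-\tau,\tau]^n$, and $\theta'=\theta_K-\theta''$.
\STATE $W(v)\leftarrow W(v)\exp\big(\langle\theta',v-z\rangle-\gamma\sum_{t<K}\ell_{y_t}(z)\big)$.\label{l:large}
\STATE For $k=1,\dots,K$: $W(v)\leftarrow W(v)\exp(\langle\theta'',v-z\rangle/K)$, then $\textsc{Refresh}(k)$.\label{l:small}
\ENDLOOP
\ENSURE after $N$ calls, the queried point $\widehat x$ with the smallest value of $F$.
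\end{algorithmic}
\end{algorithm}

Since $\|\nabla P_t\|_1\le2$, all calls are made in the domain of $F$. We refer to lines \ref{l:center}--\ref{l:small} as a \emph{round}.

\begin{theorem}\label{th:core}
If $N\ge1500\,aSL^2$, then Algorithm~\ref{alg} returns a point with $F(\widehat x)-F_*\le1$.
\end{theorem}

\begin{proof}
Suppose that $F>F_*+1$ at all $N$ queried points. We have $\tau\le S$, $a\le1$ and $a^4L\ge a^4S\ge\tau$. Hence
\begin{equation}\label{eq:parineq}
\eta L\le\frac a{128},\qquad\gamma L\le\frac1{16},\qquad K\gamma^2L^2\le\frac\tau2,\qquad16K\eta^2L^2\le\frac S8.
\end{equation}
If $p,x$ lie in the unit ball, \eqref{eq:H} gives $|F(p)|\le2L$ and $|\ell_p(x)|\le4L$. So all factors $1-\eta\ell_p(x)$ lie in $[1/2,2]$. We follow the changes of $\ln\Phi$.

\emph{Step 1: one refresh.} Let $W'$ be the weights after the $k$-th factor is removed. Put $p=x(W')$ and $D=\|p-p_k\|_1$, where $p_k$ is the old point. The factors are affine in $v$. Therefore $\Phi$ equals $\Phi(W')(1-\eta\ell_{p_k}(p))$ before the refresh and $\Phi(W')(1-\eta F(p))$ after it. By \eqref{eq:H}, the change of $\ln\Phi$ is
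\begin{equation}\label{eq:refresh}
\ln\Big(1-\eta\frac{F(p)-\ell_{p_k}(p)}{1-\eta\ell_{p_k}(p)}\Big)\le-\frac\eta2D^2+2\eta\omega^2.
\end{equation}
Let $x$ be the barycenter just before the refresh. The normalized weights that define $x$ and $p$ have ratio $(1-\eta\ell_{p_k}(v))/(1-\eta\ell_{p_k}(p))$, which differs from $1$ by at most $4\eta L$. Thus
\begin{equation}\label{eq:close}
\|x-p\|_1\le a/32.
\end{equation}
For a refresh in line \ref{l:while} we get $D\ge31a/32$. As $\omega\le a/8$, such a refresh decreases $\ln\Phi$ by at least $\eta a^2/4=\tau a/(4K)$.

\emph{Step 2: line \ref{l:large}.} From $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we obtain
$$
e^{-\gamma^2L^2}\cosh(\theta+u)\le\cosh\theta+u\sinh\theta\qquad(\theta\in\mathbb{R},\ |u|\le\gamma L).
$$
By concavity of the logarithm, $P_{t+1}(\theta_{t+1})\le P_t(\theta_t)-\gamma\langle g(y_t),y_t-z\rangle$. Also $P_0(0)\le4e^{-\tau/2}\le\tau a$. Summing over $t$, we find
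\begin{equation}\label{eq:inner}
P_K(\theta_K)\le\tau a+\gamma\sum_{t<K}\big(\ell_{y_t}(z)-F(y_t)\big).
\end{equation}
Put $Z=\sum_i\nu^{(i)}\exp|\theta'^{(i)}|$. The $W$-average of $e^{\langle\theta',v\rangle}$ is at most $Z$. Since $|z^{(i)}|\le\nu^{(i)}$, Jensen's inequality gives $-\langle\theta',z\rangle\le\ln Z$. Moreover, $\exp|\theta'^{(i)}|\le1+2e^{-\tau}\cosh\theta_K^{(i)}$, so $2\ln Z\le P_K(\theta_K)$. By \eqref{eq:inner}, the change of $\ln\Phi$ in line \ref{l:large} is at most
$$
\tau a-\gamma\sum_{t<K}F(y_t)\le\tau a-8\tau a(F_*+1).
$$

\emph{Step 3: line \ref{l:small}.} Let $x$ be the barycenter after the $k$-th multiplication. By Jensen's inequality for the new weights, this multiplication changes $\ln\Phi$ by at most $\langle\theta'',x-z\rangle/K$. The point $p_k$ has not changed since the round began, so $\|p_k-z\|_1\le a$. With \eqref{eq:close}, this gives $\|x-z\|_1\le D+2a$. By \eqref{eq:refresh}, the multiplication and the refresh together change $\ln\Phi$ by at most
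$$
\frac\tau K\Big(D+2a-\frac{D^2}{2a}+\frac{2\omega^2}a\Big)\le\frac{3\tau a}K.
$$
Therefore a whole round changes $\ln\Phi$ by at most $-8\tau aF_*-4\tau a$.

\emph{Step 4: counting the calls.} After line \ref{l:init} we have $\ln\Phi\le S-K\eta F_*$. Consider a moment when the condition in line \ref{l:while} is tested, after $R$ rounds and $G$ refreshes in that line. By Steps 1--3,
\begin{equation}\label{eq:up}
\ln\Phi\le S-(8\tau aR+K\eta)F_*-4\tau aR-\frac{\tau aG}{4K}.
\end{equation}
At this moment
$$
W(v)=\exp\Big(-\gamma\sum_y\ell_y(v)\Big)\prod_{k=1}^K\big(1-\eta\ell_{p_k}(v)\big),
$$
where $y$ runs over the $RK$ points $y_t$ of all rounds. Write $x_*$ as a convex combination of the vertices, and average the inequalities $\ln\Phi\ge\ln W(v)$ with the same coefficients. Using $\ln(1-u)\ge-u-u^2$ and \eqref{eq:H}, we get
\begin{equation}\label{eq:low}
\ln\Phi\ge-(8\tau aR+K\eta)(F_*+\omega^2)-16K\eta^2L^2.
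\end{equation}
From \eqref{eq:parineq}, \eqref{eq:up} and \eqref{eq:low}, we have $3\tau aR+\tau aG/(4K)\le2S$. The number of calls made so far is therefore $K+2KR+G\le K+8KS/(\tau a)$. At most $2K$ calls follow the last such test. Since $K\le129\tau a^2L^2$, we conclude that $N\le11KS/(\tau a)<1500\,aSL^2$, a contradiction.
\end{proof}

After a restart, the points used by Algorithm~\ref{alg} need not lie in $Q$. The next lemma simulates these calls by feasible ones.

\begin{lemma}\label{lem:ext}
Let $f$ satisfy \eqref{eq:class} and vanish at some point of $Q$. On the ball $\|x\|_1\le7$ there are a function $\bar f$, vectors $\bar g(x)$ and points $p(x)\in Q$ such that $\bar f=f$ on $Q$, $\bar f(x)\ge f(p(x))$, $\|\bar g(x)\|_\infty\le74M$, and
\begin{equation}\label{eq:ext}
\bar f(x')\ge\bar f(x)+\langle\bar g(x),x'-x\rangle+\frac\mu{23}\|x'-x\|_1^2.
\end{equation}
One call at $p(x)$ determines $\bar f(x)$ and $\bar g(x)$. An error $A\le M$ in $\nabla f(p(x))$ changes $\bar g(x)$ by at most $2A$ and preserves the bound $74M$.
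\end{lemma}

\begin{proof}
Put $t=\|x_+\|_1$ and $p=p(x)=x_+/t$, with $p=e_1$ if $t=0$. Define
\begin{align*}
\bar f(x)&=tf(p)+2M|t-1|+\mu(t-1)^2+18M\|x_-\|_1+\mu\Psi(x_-),\\
G_+&=\nabla f(p)+\big(f(p)-\langle\nabla f(p),p\rangle+2M\operatorname{sign}(t-1)+2\mu(t-1)\big)\mathbf{1},\\
G_-&=18M\mathbf{1}+\mu\nabla\Psi(x_-).
\end{align*}
Since $|f|\le2M$, we have $\bar f(x)\ge f(p)$. By Lemma~\ref{lem:nonempty} and \eqref{eq:Psi}, $\|G_+\|_\infty\le18M$ and $18M\le G_-^{(i)}\le74M$.

Let $t',p'$ correspond to $x'$. Multiply \eqref{eq:class} for the pair $p,p'$ by $t'\le7$, and use \eqref{eq:Psi}. This gives
\begin{align*}
\bar f(x')-\bar f(x)\ge{}&\langle G_+,x'_+-x_+\rangle+\langle G_-,x'_--x_-\rangle\\
&+\mu\Big(\tfrac1{14}(t'\|p'-p\|_1)^2+(t'-t)^2+\tfrac18\|x'_--x_-\|_1^2\Big).
\end{align*}
We have $\|x'-x\|_1\le t'\|p'-p\|_1+|t'-t|+\|x'_--x_-\|_1$. By the Cauchy--Schwarz inequality, the second line is at least $\frac\mu{23}\|x'-x\|_1^2$. The functions $s\mapsto G_+^{(i)}s_++G_-^{(i)}s_-$ are convex. So \eqref{eq:ext} holds with $\bar g^{(i)}=G_+^{(i)}$ if $x^{(i)}\ge0$, and $\bar g^{(i)}=-G_-^{(i)}$ otherwise. The last claim follows from the formula for $G_+$.
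\end{proof}

\begin{theorem}\label{th:upper}
For $0<\varepsilon\le\mu$, Algorithm~\ref{alg} with restarts gives
$$
\mathcal{N}(\varepsilon,0)\le C\,\frac{M^2}{\mu\varepsilon}\,S^{3/4}(\ln S)^{1/4}.
$$
\end{theorem}

\begin{proof}
Subtract from $f$ its value at an initial point $y\in Q$, and put $r=2$. Suppose that $\|y-x_*\|_1\le r$. By Lemma~\ref{lem:ext}, the function
\begin{equation}\label{eq:F}
F(x)=\frac{32}{\mu r^2}\big(\bar f(y+rx)-\bar f(y)\big)
\end{equation}
satisfies \eqref{eq:H} with $\omega=0$ and $L=2400M/(\mu r)\ge S$. It is minimized at $(x_*-y)/r$. Theorem~\ref{th:core} gives a point $y'=p(y+r\widehat x)\in Q$ with $f(y')-f_*\le\mu r^2/32$. Hence $\|y'-x_*\|_1\le r/4$, and we repeat with $(y',r/4)$.

We stop after the first run with $\mu r^2/32\le\varepsilon$. All radii used satisfy $r^2\ge2\varepsilon/\mu$. A run costs at most $CS^{3/4}\tau^{1/4}M^2/(\mu r)^2$ calls, and summing this geometric progression proves the claim.
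\end{proof}

\section{Lower bound for strongly convex functions with exact information}\label{sec:lower}

In this section we assume that
\begin{equation}\label{eq:range}
n\ge n_0,\qquad0<\varepsilon\le\mu,\qquad M\ge1440\,\mu S,\qquad\frac{M^2}{\mu\varepsilon}\le n^{1/5},
\end{equation}
where $n_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{th:lower}
Under \eqref{eq:range}, we have
$$
\mathcal{N}(\varepsilon,0)\ge c\,\frac{M^2}{\mu\varepsilon}\,\frac{S^{3/4}}{(\ln S)^{1/2}}.
$$
\end{theorem}

The construction depends on an integer $1\le J\le S$, to be chosen later. Put
\begin{gather*}
\varrho=\sqrt{\frac{\varepsilon}{18\mu}},\qquad L=\frac M{180\mu\varrho},\qquad\Lambda=2\ln S,\qquad\kappa=\frac{4\Lambda}{J^2},\\
m=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\qquad K=\Big\lfloor\frac{L^2}{4J^2}\Big\rfloor,\qquad T=JmK.
\end{gather*}
Then $L^2=M^2/(1800\mu\varepsilon)$, $L\ge8S/\varrho\ge8S$, $K\ge4$, and
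\begin{equation}\label{eq:T}
\frac{mL^2}{8J}\le T\le SL^2.
\end{equation}

Choose $J$ disjoint \emph{blocks} of $\lfloor(n-1)/J\rfloor$ coordinates each, none containing the $n$-th coordinate. Let $\bar u$ be the uniform probability vector on their union, and let $X=(Q-\bar u)/\varrho$. We will construct a function $F$ on $X$ and give the method the objective
\begin{equation}\label{eq:scale}
f(\bar u+\varrho x)=36\mu\varrho^2F(x)=2\varepsilon F(x).
\end{equation}
It satisfies \eqref{eq:class} if $F$ does so on $X$ with the constants $5L$ and $1/36$.

\subsection{The hidden path}

Divide the steps $t=1,\dots,T$ into \emph{stages} of length $K$, and let $s(t)=\lceil t/K\rceil$. The first $m$ stages belong to the first block, the next $m$ to the second, and so on. Put $\beta_t=1/2$ at the last step of each stage and $\beta_t=K^{-1/2}$ otherwise.

At step $t$ we have a probability vector $u_t$ whose support is the current block. We choose $r_t\in[-1,1]^n$ vanishing outside that block, and set
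$$
u_t^+=u_t(\mathbf{1}+\beta_tr_t),\qquad b_t=\frac{u_t^+-u_t}J,\qquad\xi_t=\frac{r_t}{\langle r_t,b_t\rangle}.
$$
At the first step of a block $u_t$ is uniform on it, and otherwise $u_t=u_{t-1}^+$. Let $\widehat u$ be the vector $u_j$ at the first step of the current stage. With quotients taken on the current block, we require
\begin{equation}\label{eq:orth}
\begin{gathered}
\langle r_t,b_j\rangle=\langle r_j,b_t\rangle=0\quad(j<t),\qquad b_t\perp\mathbf{1},\ u_t,\ u_t/\widehat u,\\
b_t\perp b_j/\widehat u\quad(j<t,\ s(j)=s(t)).
\end{gathered}
\end{equation}
These are at most $3T$ homogeneous linear equations in $r_t$.

\begin{lemma}\label{lem:choice}
Let $U$ be a subset of the current block with $u_t(U)\ge3/4$, and let at most $4T$ further homogeneous linear equations be given. Then there is $r_t\in[-1,1]^n$ supported in $U$ that satisfies them and \eqref{eq:orth}, and has $\langle r_t^2,u_t\rangle\ge1/2$.
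\end{lemma}

\begin{proof}
The condition $b_j\perp u_j$ gives $\|u_j^+\|_2^2\le(1+\beta_j^2)\|u_j\|_2^2$. So one stage multiplies the squared norm by at most $5e/4<4$. Hence $\|u_t\|_\infty^2\le4^m\cdot2J/n\le2Sn^{-1/2}$.

Let $r_t$ be a vertex of the polytope cut out of $[-1,1]^U$ by all the equations. This polytope is non-empty because it contains $0$. At most $7T$ coordinates of $r_t$ in $U$ differ from $\pm1$. Thus $\langle r_t^2,u_t\rangle\ge3/4-7T\|u_t\|_\infty\ge1/2$, by \eqref{eq:range} and \eqref{eq:T}.
\end{proof}

We always choose $r_t$ by this lemma. For $\zeta\in\mathbb{R}^T$ let $B\zeta=\sum_t\zeta_tb_t$, and put $x^\circ=B\mathbf{1}$. Then
\begin{equation}\label{eq:xi}
\langle r_t,b_t\rangle\ge\frac{\beta_t}{2J},\qquad\|\xi_t\|_\infty\le\frac{2J}{\beta_t}\le L,\qquad\langle\xi_t,x^\circ\rangle=1.
\end{equation}
The vector $\bar u+x^\circ$ is the average of the final probability vectors of the blocks. As $\varrho\le1$, it follows that $x^\circ\in X$.

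\subsection{A regularizer along the path}

Let
$$
\mathcal{P}=\{\zeta:1\ge\zeta_1\ge\dots\ge\zeta_T\ge0\},\qquad\mathcal{P}_t=\{\zeta\in\mathcal{P}:\zeta_j=0\text{ for }j\ge t\}.
$$
For $\zeta\in\mathcal{P}$, the vector $B\zeta$ is a convex combination of partial sums of the $b_t$, so $\|B\zeta\|_1\le2$. Write $y_s=y_s(\zeta)=\zeta_{sK}$ and $y_0=1$. With $q=1+1/\Lambda$, define
\begin{gather*}
E_s(\zeta)=\Big(y_{s-1}-y_s,\ K^{-1/2}(\zeta_t-y_s)_{t:\,s(t)=s}\Big)\in\mathbb{R}^{K+1},\qquad s=1,\dots,Jm,\\
\phi(\zeta)=\frac1J\sum_{i=1}^Jy_{im}^2+\frac\Lambda{J^2}\|E(\zeta)\|_{q,2}^2.
\end{gather*}
Note that $\phi\ge0$ and $\phi(\mathbf{1})=1$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item For all $\zeta,\zeta'$, we have $V_\phi(\zeta',\zeta)\ge\frac1{64}\|B(\zeta'-\zeta)\|_1^2$.
\item Let $\zeta\in\mathcal{P}$, and let $\zeta'\in\mathcal{P}_t$ be obtained by setting its coordinates $j\ge t$ to zero. Then $\phi(\zeta')\le\phi(\zeta)+\kappa y_{s(t)}(\zeta)$.
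\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $h=\zeta'-\zeta$ and $D_s=E_s(\zeta')-E_s(\zeta)$. We split
$$
Bh=\sum_sh_{sK}\sum_{s(t)=s}b_t+\sum_s\sum_{s(t)=s}(h_t-h_{sK})b_t.
$$
Within a block, the partial sums of the $b_t$ have norm at most $2/J$. Summation by parts in each block bounds the norm of the first sum by
$$
\frac2J\Big(\sum_{i=1}^J|h_{imK}|+\sum_{s\ge2}|h_{(s-1)K}-h_{sK}|\Big).
$$
Within a stage, $\langle u_t,u_t/\widehat u\rangle\le(1+1/K)^K\le e$ by \eqref{eq:orth}. The $b_t$ of that stage are orthogonal for the Euclidean norm $\langle x,x/\widehat u\rangle^{1/2}$, which dominates $\|x\|_1$. The last step of the stage has coefficient zero in the second sum. So stage $s$ contributes at most $\frac2J(K^{-1}\sum_{s(t)=s}(h_t-h_{sK})^2)^{1/2}$ to its norm.

Since $Jm\le S^2=e^\Lambda$, we have $\sum_s\|D_s\|_2\le e\|D\|_{q,2}$. Therefore
$$
\|Bh\|_1\le2\Big(\frac1J\sum_ih_{imK}^2\Big)^{1/2}+2\sqrt2\,e\,\frac{\|D\|_{q,2}}J\le8\Big(\frac1J\sum_ih_{imK}^2+\frac{\|D\|_{q,2}^2}{J^2}\Big)^{1/2}.
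$$
By Lemma~\ref{lem:bcl}, the last bracket is at most $V_\phi(\zeta',\zeta)$.

(2) The first term of $\phi$ does not increase. Let $s=s(t)$. The vectors $E_{s'}$ are unchanged for $s'<s$ and become zero for $s'>s$. The vector $E_s(\zeta')$ is obtained from $E_s(\zeta)+y_s(\zeta)(1,K^{-1/2}\mathbf{1})$ by setting some coordinates to zero. Hence $\|E(\zeta')\|_{q,2}\le\|E(\zeta)\|_{q,2}+\sqrt2\,y_s(\zeta)$. On $\mathcal{P}$ we have $\|E_{s'}\|_2\le\sqrt2(y_{s'-1}-y_{s'})$, so both norms are at most $\sqrt2$. Thus the square increases by at most $4y_s(\zeta)$.
\end{proof}

\subsection{The resisting oracle}

For $\lambda\in\mathbb{R}_+^T$, let $\lambda[s]$ be the sum of its coordinates in stage $s$, and put
$$
\pi_\lambda(x,\zeta)=\kappa\sum_j\lambda_j\big(y_{s(j)}(\zeta)-\langle\xi_j,x\rangle\big),\qquad w_\lambda=-\kappa\sum_j\lambda_j\xi_j.
$$
The oracle will produce vectors $\lambda^0=0,\lambda^1,\dots,\lambda^T$. The objective is
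\begin{equation}\label{eq:hard}
\begin{gathered}
F(x)=H(x)+2\max_{j\le T}\langle-\xi_j,x\rangle+Lx^{(n)},\\
H(x)=\min_{\zeta\in\mathcal{P}}\Big\{\Psi(x-B\zeta)+\phi(\zeta)+\max_{0\le j\le T}\pi_{\lambda^j}(x,\zeta)\Big\}.
\end{gathered}
\end{equation}
The terms $\pi_\lambda$ offset the gain in Lemma~\ref{lem:phi}(2). As a result, the minimum at a queried point does not use the unrevealed part of the path.

Let $x_t\in X$ be the $t$-th query and $s=s(t)$. The oracle does the following.
\begin{enumerate}
\item[(i)] It finds a saddle point $(\zeta^t,\bar\lambda)$ and the value $\Theta_t$ of the convex--linear problem
$$
\min_{\zeta\in\mathcal{P}_t}\ \max_{\lambda\in\operatorname{conv}\{\lambda^0,\dots,\lambda^{t-1}\}}\big\{\Psi(x_t-B\zeta)+\phi(\zeta)+\pi_\lambda(x_t,\zeta)\big\}.
$$
Here $\langle\xi_j,x_t\rangle$ is read as $0$ for $j\ge t$, as \eqref{eq:hide} will ensure. So only $r_1,\dots,r_{t-1}$ are involved. It puts $g_t=\nabla\Psi(x_t-B\zeta^t)$.
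\item[(ii)] It sets $\lambda^t=\bar\lambda+(1-\bar\lambda[s])e_{t'}$, where the index $t'\in[t,sK]$ will be specified later.
\item[(iii)] It chooses $r_t$ by Lemma~\ref{lem:choice}, including the equations
\begin{equation}\label{eq:hide}
\langle r_t,x_j\rangle=0,\qquad\langle g_j,b_t\rangle=0\qquad(j\le t).
\end{equation}
\end{enumerate}
By induction, $\lambda^t\ge0$. Moreover, $\lambda^t[s']$ is at most $1$ for $s'<s$, equals $1$ for $s'=s$, and vanishes for $s'>s$.

\begin{lemma}\label{lem:answers}
Let $j(t)$ maximize $\langle-\xi_j,x_t\rangle$ over $j\le t$.
\begin{enumerate}
\item For every $t$,
\begin{equation}\label{eq:answer}
\begin{gathered}
F(x_t)=\Theta_t-2\langle\xi_{j(t)},x_t\rangle+Lx_t^{(n)},\\
g_t+w_{\lambda^t}-2\xi_{j(t)}+Le_n\in\partial F(x_t).
\end{gathered}
\end{equation}
\item $F(x_t)\ge0$ for every $t$, and $F(x^\circ)\le-1$.
\item If $\|w_{\lambda^t}\|_\infty\le2L$ for all $t$, then all subgradients of $F$ at points of $X$ satisfy \eqref{eq:class} with the constants $5L$ and $1/36$.
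\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:hide}, it suffices to show that $H(x_t)=\Theta_t$ and $g_t+w_{\lambda^t}\in\partial H(x_t)$. For $j\ge t$, the term added in (ii) at step $j$ vanishes at $(x_t,\zeta^t)$. So $\pi_{\lambda^j}(x_t,\zeta^t)$ is a convex combination of the earlier values. Taking $\zeta=\zeta^t$ in \eqref{eq:hard}, we get $H(x_t)\le\Theta_t$.

Now take any $x$ and $\zeta\in\mathcal{P}$, and let $\zeta'\in\mathcal{P}_t$ be the truncation of $\zeta$. By convexity and \eqref{eq:hide},
$$
\Psi(x-B\zeta)\ge\Psi(x_t-B\zeta^t)+\langle g_t,x-x_t\rangle-\langle g_t,B(\zeta'-\zeta^t)\rangle.
$$
Since $\lambda^t[s]=1$ and $\langle\xi_{t'},x_t\rangle=0$, we also have
$$
\pi_{\lambda^t}(x,\zeta)=\pi_{\bar\lambda}(x_t,\zeta')+\kappa y_s(\zeta)+\langle w_{\lambda^t},x-x_t\rangle.
$$
By Lemma~\ref{lem:phi}(2), the expression minimized in \eqref{eq:hard} is therefore at least
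$$
\langle g_t+w_{\lambda^t},x-x_t\rangle+\Big[\Psi(x_t-B\zeta^t)-\langle g_t,B(\zeta'-\zeta^t)\rangle+\phi(\zeta')+\pi_{\bar\lambda}(x_t,\zeta')\Big].
$$
The bracket is the objective in (i) for $\lambda=\bar\lambda$, with its first term linearized at the minimizer $\zeta^t$. By the optimality condition, it is at least $\Theta_t$. This proves (1).

(2) All three terms of $F(x_t)$ are non-negative, because $\lambda^0=0$, $\langle\xi_t,x_t\rangle=0$, and $x^{(n)}\ge0$ on $X$. By \eqref{eq:xi}, every $\pi_\lambda$ vanishes at $(x^\circ,\mathbf{1})$. Thus $F(x^\circ)\le\phi(\mathbf{1})-2=-1$.

(3) Consider the function $\Psi(x-B\zeta)+\phi(\zeta)$ of $(x,\zeta)$. By \eqref{eq:Psi} and Lemma~\ref{lem:phi}(1), its Bregman divergence along an increment $(d,h)$ is at least
$$
\tfrac18\|d-Bh\|_1^2+\tfrac1{64}\|Bh\|_1^2\ge\tfrac1{72}\|d\|_1^2.
$$
The corresponding inequality for convex combinations is preserved by adding a convex function and minimizing over $\zeta$. So $F$ is $\frac1{36}$-strongly convex.

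A subgradient of $H$ at $x$ is also a subgradient in $x$ of the inner expression at an optimal $\zeta$. On $X$ its norm is at most $2S(2/\varrho+2)+2L\le3L$. The other two terms of $F$ act on disjoint sets of coordinates and add at most $2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $t'=t$ and $J=\lceil3\Lambda^{1/2}S^{1/4}\rceil$. For $n\ge n_0$, we have
\begin{equation}\label{eq:J}
J\le S,\qquad8\kappa^2m\le1,\qquad4J\le\kappa L.
\end{equation}
The answer \eqref{eq:answer} involves only $r_1,\dots,r_t$, so the oracle can return it at step $t$. It remains to keep $w_j=w_{\lambda^j}$ bounded.

Write $\bar w=w_{\bar\lambda}$. In (iii), let $U$ be the set of coordinates of the current block where $|\bar w|\le L$, and add the equations
$$
b_t\perp\bar w,\ \bar w^2,\ w_1^2,\dots,w_{t-1}^2.
$$
Together with \eqref{eq:hide}, these are at most $4T$ equations. Let $|\lambda|\le m$ denote the sum of the coordinates of $\lambda$ over the steps of the current block. We prove by induction on $t$ that
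\begin{equation}\label{eq:inv}
\|w_j\|_\infty\le2L,\qquad\langle w_j^2,u_t\rangle\le2\kappa^2L^2|\lambda^j|\qquad(j<t).
\end{equation}
When a block begins, the second inequality is trivial, since the earlier $w_j$ vanish on it.

Suppose that \eqref{eq:inv} holds. By convexity, it also holds for $\bar w$ and $\bar\lambda$. By \eqref{eq:J} and Chebyshev's inequality, $u_t(U)\ge3/4$, so Lemma~\ref{lem:choice} applies. Put $\vartheta=1-\bar\lambda[s]$. By \eqref{eq:xi},
$$
w_t=\bar w-\sigma r_t,\qquad0\le\sigma\le2\vartheta\kappa J/\beta_t\le\vartheta\kappa L.
$$
Since $r_t$ is supported in $U$ and $\kappa\le1$, we get $\|w_t\|_\infty\le2L$. The added equations give $\langle w_j^2,u_t^+\rangle=\langle w_j^2,u_t\rangle$ for $j<t$, and
\begin{align*}
\langle w_t^2,u_t^+\rangle&=\langle\bar w^2,u_t\rangle-2\sigma\beta_t\langle\bar wr_t^2,u_t\rangle+\sigma^2\langle r_t^2,u_t^+\rangle\\
&\le2\kappa^2L^2|\bar\lambda|+4\vartheta\kappa JL+\vartheta\kappa^2L^2\le2\kappa^2L^2|\lambda^t|.
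\end{align*}
This completes the induction.

Consider a method that makes fewer than $T$ calls. Treat its output as one more query, and add arbitrary queries to reach $T$. By Lemma~\ref{lem:answers}, the function \eqref{eq:scale} belongs to our class, all answers are exact, and the output has error at least $2\varepsilon$. Hence $\mathcal{N}(\varepsilon,0)\ge T$, and \eqref{eq:T} gives the claim.
\end{proof}

\begin{remark}
For relatively strongly convex functions, \cite{AS} proves the estimate
$$
f(\widehat x)-f_*\le\frac2{\mu N(N+1)}\sum_{k=1}^N\frac{k\|\nabla f(x_k)\|_\infty^2}{k+1}.
$$
By Theorem~\ref{th:lower}, no deterministic method satisfies this estimate under ordinary strong convexity, even if $2$ is replaced by any other absolute constant.
\end{remark}

\begin{remark}
The separation can be polynomial in the ratio $\chi=M^2/(\mu\varepsilon)$. For $M=1440\mu S$ and $\varepsilon=\mu$, Theorems~\ref{th:upper} and~\ref{th:lower} give $\mathcal{N}(\varepsilon,0)=\chi^{11/8+o(1)}$ as $n\to\infty$. For the same parameters, the estimate under relative strong convexity is of order $\chi$, and the classical restart estimate is of order $\chi^{3/2}$.
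\end{remark}

\section{Complexity for strongly convex functions with inexact information}\label{sec:inexact}

Sections~\ref{sec:method} and~\ref{sec:lower} dealt with the case $A=0$. The same method and the same construction also determine the effect of the errors \eqref{eq:oracle}.

\begin{theorem}\label{th:inexact}
Let $0<\varepsilon\le\mu$ and $0\le A\le\sqrt{\mu\varepsilon}/300$. For both absolute and relative inexactness, the following hold.
\begin{enumerate}
\item Algorithm~\ref{alg} with restarts gives
$$
\mathcal{N}(\varepsilon,A)\le C\,\frac{M^2}{\mu\varepsilon}\left(S^{3/4}(\ln S)^{1/4}+\frac A{\sqrt{\mu\varepsilon}}\,S\right).
$$
\item Under \eqref{eq:range},
$$
\mathcal{N}(\varepsilon,A)\ge c\,\frac{M^2}{\mu\varepsilon}\left(\frac{S^{3/4}}{(\ln S)^{1/2}}+\frac A{\sqrt{\mu\varepsilon}}\,\frac S{\ln S}\right).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In both models the error is at most $A\le M$. By Lemma~\ref{lem:ext}, the computed vector $\bar g$ has error at most $2A$. For $d\ge0$, we have
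$$
\frac\mu{23}d^2-2Ad\ge\frac\mu{32}d^2-\frac{82A^2}\mu.
$$
So the function \eqref{eq:F} satisfies \eqref{eq:H} with $L=2400M/(\mu r)$ and $\omega=52A/(\mu r)$. All radii in the proof of Theorem~\ref{th:upper} satisfy $r^2\ge2\varepsilon/\mu$, hence $\omega\le1/8$. By Theorem~\ref{th:core}, a run costs at most
$$
C\frac{M^2}{\mu^2r^2}\Big(S^{3/4}\tau^{1/4}+\frac{AS}{\mu r}\Big)
$$
calls. Summing over the radii proves (1).

(2) We use the notation of Section~\ref{sec:lower} and put $\omega=AL/M=A/\sqrt{1800\mu\varepsilon}\le1$. Exact answers are admissible, so Theorem~\ref{th:lower} gives the first term. If $\omega S\le17\Lambda$, that term dominates the second up to a constant. Otherwise, take
$$
J=\lceil16\Lambda/\omega\rceil\le17\Lambda/\omega\le S,\qquad t'=s(t)K.
$$
In (iii), let $U$ be the whole current block and impose only \eqref{eq:orth} and \eqref{eq:hide}.

Now each $\lambda^t$ is supported on the last steps of the stages, where $\beta_{sK}=1/2$. By \eqref{eq:xi},
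\begin{equation}\label{eq:token}
\kappa\|\xi_{sK}\|_\infty\le4\kappa J=16\Lambda/J\le\omega.
\end{equation}
The blocks are disjoint, so $\|w_{\lambda^t}\|_\infty\le m\omega\le2L$. Thus all parts of Lemma~\ref{lem:answers} apply.

At step $t$, the oracle knows the value $F(x_t)$. It also knows the subgradient \eqref{eq:answer}, except possibly for the term $-\kappa\xi_{s(t)K}$ of $w_{\lambda^t}$. It returns the exact value, and the subgradient without this term. By \eqref{eq:token}, the error is at most $\omega$.

The scaling \eqref{eq:scale} multiplies subgradients by $M/(5L)$, so the absolute error for $f$ is at most $A/5$. The $n$-th coordinate of the subgradient \eqref{eq:answer} is $g_t^{(n)}+L\ge L$, because $x_t^{(n)}\ge0$. So the relative error is at most $\omega/L=A/M$. The answers are therefore admissible in both models. As in the proof of Theorem~\ref{th:lower},
$$
\mathcal{N}(\varepsilon,A)\ge T\ge\frac{mL^2}{8J}\ge c\,\frac{\omega SL^2}\Lambda,
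$$
which is the second term.
\end{proof}

\begin{remark}
Up to powers of $\ln\ln n$, errors are harmless while $A\le\sqrt{\mu\varepsilon}\,\ln^{-1/4}n$. Above this level the complexity grows linearly in $A$. It reaches the classical value $M^2\ln n/(\mu\varepsilon)$ when $A$ is of order $\sqrt{\mu\varepsilon}$.
\end{remark}

\section{Conclusions}

We determined the deterministic complexity \eqref{eq:law} of non-smooth strongly convex minimization on the simplex, for exact subgradients and for both models of inexactness. With exact information, the dimension enters through $\ln^{3/4}n$. So relative strong convexity makes the problem strictly easier, and ordinary strong convexity gives more than the classical restart estimate. Subgradient errors remove this gain gradually.

The upper and lower bounds differ by a factor of order $(\ln\ln n)^{3/4}$ for exact information, and by at most $\mathcal{O}(\ln\ln n)$ in general. The method uses exact function values and $\mathcal{O}(nK)$ arithmetic operations per call, with $K$ as in \eqref{eq:par}. Its constants are large, and we make no claim about its practical speed. We do not know whether the lower bound extends to randomized methods, or whether the exponent $3/4$ is also correct for the nuclear norm.

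\end{document}
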